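# A constructive alternative theorem for Lipschitz projection equations and the complexity of quasi-$P_*$ complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Lipschitz projection equation we compute an approximate solution, an approximate exceptional element, or two points that certify a branching of exceptional elements. For a fixed tolerance in the last outcome, the number of evaluations is polynomial in the reciprocal accuracies and does not involve the dimension. It follows that a strictly feasible complementarity problem with a locally Lipschitz quasi-$P_*$-map of constant $\kappa$ is solved to accuracy $\varepsilon$ with $(2Lr/\varepsilon)^{O(\sqrt{1+\kappa})}$ evaluations, for small $\varepsilon$. Here $r$ is an explicit radius and $L$ is a local Lipschitz bound.

*Keywords:* Nonlinear projection equations; Complementarity problems; Exceptional families; Quasi-$P_*$-maps; Evaluation complexity

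## 1. Introduction

Given a nonempty closed convex set $K\subset R^n$ and maps $f,g,h:R^n\to R^n$, the nonlinear projection equation (NPE) is

$$\phi(x):=h(x)-\Pi_K(g(x)-f(x))=0, \tag{1}$$

where $\Pi_K$ is the Euclidean projection. If $g$ and $h$ are the identity, this is the variational inequality for $f$ on $K$. If $h=g$ and $K=R^n_+$, it is the generalized complementarity problem (GCP)

$$g(x)\ge0,\qquad f(x)\ge0,\qquad f(x)^{\mathrm T}g(x)=0 .$$

The complementarity problem (NCP) is the GCP with $g(x)=x$.

Building on Smith [18] and Isac et al. [10], Zhao and Sun [22] proved an alternative theorem for continuous maps. For every point $\hat x$, either (1) is solvable or it has an *exceptional family*, that is, an unbounded family of points satisfying

$$\phi(x)+\alpha(x-\hat x)=0\quad\text{for some }\alpha>0. \tag{2}$$

Their main application concerns the following class, see also [21]. Write $\langle a,b\rangle_+=\sum_i\max\{0,a_ib_i\}$. A map $f$ is *quasi-$P_*$ with constant $\kappa\ge0$* on $K$ if, for all $x,y\in K$,

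$$f(y)^{\mathrm T}(x-y)>\kappa\,\langle x-y,f(x)-f(y)\rangle_+\quad\Longrightarrow\quad f(x)^{\mathrm T}(x-y)\ge0 . \tag{3}$$

For continuous maps of this class, strict feasibility implies solvability. This unifies, for NCP, the theorems of Karamardian [13] and of Hadjisavvas and Schaible [7] on pseudo-monotone and quasi-monotone maps with that of Zhao and Han [20] on $P_*$-maps.

The proofs in [22] use topological degree and give no bound on the work needed to find a solution. Such a bound cannot be taken for granted, since finding a Brouwer fixed point takes exponentially many evaluations in the dimension [8]. Nor do the established methods cover (3). Polynomial interior-point methods treat linear $P_*$ problems [14,16], and differentiable nonlinear problems under conditions of scaled Lipschitz type [11]. The extragradient method [15] and its successors [2,5,19] rely on a Minty solution, that is, a point $x^*\in K$ with $f(x)^{\mathrm T}(x-x^*)\ge0$ on $K$, or on a limited relaxation of this inequality. The fixed point methods of [4] require a bound on the expansion of the map. A quasi-$P_*$-map may have no Minty solution and, at the same time, non-injective regularizations $f+\alpha I$ (Example 3.1). We know of no earlier polynomial bound for this class of nonlinear maps.

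In this paper we show that the alternative theorem has a polynomial form once a third outcome is admitted. That outcome is a pair of *$\theta$-twins*. These are two points which, up to a relative error $\theta$, are exceptional with respect to the same centre, with the same multiplier, and at the same distance from the centre. For an arbitrary Lipschitz map, we find an approximate solution, an approximate exceptional element or $\theta$-twins. The number of evaluations is a polynomial of degree $O(1/\theta)$ that does not involve $n$, and this order of the degree is optimal for deterministic methods.

Condition (3) excludes twins for $\theta=(1+\kappa)^{-1/2}$, and strict feasibility excludes distant exceptional elements. Thus, for fixed $\kappa$ and locally Lipschitz data, the existence theorem of [22] for NCP becomes an algorithm that is polynomial in $1/\varepsilon$ and uses no derivatives. The same holds for GCP if $f\circ g^{-1}$ is locally Lipschitz and can be evaluated. We also treat maps that become quasi-$P_*$ only after a fixed number of nonlinear functionals of $x$ are frozen.

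Our method combines two known devices. Several anchors with geometrically graded weights occur in recursive regularization for convex minimization [1]. Choosing each step as a fixed point over a table of stored responses is familiar from deterministic calibration [12] and from swap regret [3]. Algorithms that return either a solution or a certificate against their hypothesis appear in [2,9].

Section 2 contains the alternative theorem and the lower bound. Section 3 applies the theorem to complementarity problems, and Section 4 concludes.

## 2. A constructive alternative theorem for NPE

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, and $\mathcal N_K(x)$ for the normal cone of $K$ at $x$. We work first with the variational inequality, through the set

$$\Gamma=\{(x,v):\ x\in K,\ v-f(x)\in\mathcal N_K(x)\}.$$

We also allow an auxiliary map $\psi:K\to R^k$, and we put $\ell=k+1$. When $k=0$, all conditions on $\psi$ are void. Fix $\hat x\in K$ and $r,L>0$, and let $K(r)=\{x\in K:\|x-\hat x\|\le4r\}$. Our standing assumption is that, for all $x,y\in K(r)$,

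$$\|f(x)-f(y)\|\le L\|x-y\|,\qquad \|\psi(x)-\psi(y)\|_\infty\le L\|x-y\|,\qquad \|f(\hat x)\|\le Lr . \tag{4}$$

An *evaluation* is one computation of $f$, $\psi$ or $\Pi_K$. Arithmetic is exact.

Two elementary lemmas are needed.

**Lemma 2.1.** *Let $\omega>0$. Assign a vector $q(b)$ to each node $b$ of the grid $\omega Z^\ell$, and put*

$$q(c)=\sum_b q(b)\prod_{i=1}^{\ell}\max\{0,\,1-|c_i-b_i|/\omega\},\qquad c\in R^\ell. \tag{5}$$

*On each closed cell $I$ of the grid, (5) is a convex combination of the values at the vertices of $I$. If these values have diameter at most $D$ in some norm, then for $c,c'\in I$ that norm of $q(c)-q(c')$ is at most $\ell D\|c-c'\|_\infty/\omega$.*

**Proof.** On $I$ only the vertices of $I$ have positive weight, and the weights sum to one. Each partial derivative of $q$ on $I$ is $1/\omega$ times a convex combination of differences of vertex values. $\square$

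**Lemma 2.2.** *Assume (4), and let $\lambda=1/(2L)$. For $\|z-\hat x\|\le3r/2$, the equation $x=\Pi_K(z-\lambda f(x))$ has a unique solution $X(z)$ in $K(r)$. Put $V(z)=(z-X(z))/\lambda$. Then $X$ and $V$ have Lipschitz constants $2$ and $6L$, and $\|V(z)\|\le11Lr$. For each integer $\nu\ge0$, we can compute with $2\nu+3$ evaluations a pair $(x,v)\in\Gamma$ such that $x\in K(r)$ and*

$$\max\bigl\{L\|x-X(z)\|,\ \|v-V(z)\|,\ \lambda^{-1}\|x+\lambda v-z\|\bigr\}\le10Lr\,2^{-\nu}.$$

**Proof.** We have $\|f\|\le5Lr$ on $K(r)$. Hence $y\mapsto\Pi_K(z-\lambda f(y))$ maps $K(r)$ into itself, and it contracts by the factor $1/2$. The assertions on $X$ and $V$ follow.

Let $y$ and $x$ be the iterates number $\nu$ and $\nu+1$ of this contraction, started at $\hat x$. Put $v=f(x)+(z-\lambda f(y)-x)/\lambda$. Then $(x,v)\in\Gamma$, and

$$x+\lambda v-z=\lambda(f(x)-f(y)),\qquad v-V(z)=f(x)-f(y)+(X(z)-x)/\lambda .$$

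It remains to use $\|y-X(z)\|\le4r2^{-\nu}$ and $\|x-X(z)\|\le2r2^{-\nu}$. $\square$

We now define the three outcomes.

**Definition 2.1.** A pair $(x,v)\in\Gamma$ is an *$\varepsilon$-solution* if $\|v\|\le\varepsilon$. It is *$\sigma$-exceptional of radius $R>0$* with respect to $\hat x$ if $v\ne0$ and

$$\Bigl\|x-\hat x+R\,\frac{v}{\|v\|}\Bigr\|\le\sigma R . \tag{6}$$

An $\varepsilon$-solution solves the problem for $f-v$ exactly, so $\|x-\Pi_K(x-f(x))\|\le\varepsilon$. For $\sigma=0$, condition (6) says that $v+\alpha(x-\hat x)=0$ with $\alpha>0$ and $\|x-\hat x\|=R$.

**Definition 2.2.** Pairs $(x,v),(y,w)\in\Gamma$ with $x\ne y$ are *$\theta$-twins* if there is $\alpha>0$ such that

$$\|v-w+\alpha(x-y)\|\le\theta\alpha\|x-y\|,\qquad \|\psi(x)-\psi(y)\|_\infty\le\theta\alpha\|x-y\|, \tag{7}$$

$$\min\{w^{\mathrm T}(x-y),\ v^{\mathrm T}(y-x)\}\ge\tfrac14\alpha\|x-y\|^2 . \tag{8}$$

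The model case is $v=\alpha(z-x)$ and $w=\alpha(z-y)$, with $\|x-z\|=\|y-z\|$ and $\psi(x)=\psi(y)$. Both products in (8) are then equal to $\alpha\|x-y\|^2/2$.

The main result assumes no monotonicity of any kind.

**Theorem 2.1.** *Assume (4), and let $0<\varepsilon\le Lr$ and $\theta,\sigma\in(0,1]$. There is a deterministic algorithm which, given $\hat x,r,L,\varepsilon,\theta,\sigma$, returns one of the following:*

(a) *an $\varepsilon$-solution;*

(b) *a $\sigma$-exceptional pair of radius at least $r$ with respect to $\hat x$;*

(c) *$\theta$-twins.*

*Each returned pair $(x,v)$ satisfies $x\in K(r)$ and $\|v\|\le12Lr$. The number of evaluations is at most*

$$\sigma^{-9\ell}\,(2Lr/\varepsilon)^{C_0\,\ell\log(2\ell)/\theta}, \tag{9}$$

*where $C_0$ is an absolute constant. The number of further arithmetic operations is at most $n$ times (9).*

**Proof.** We may assume that $\psi(\hat x)=0$. Put

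$$\lambda=\frac1{2L},\qquad \delta=\frac{\theta}{400},\qquad r_j=\lambda\varepsilon(1+\delta)^j,\qquad h_j=r_j-r_{j-1}=\delta r_{j-1}.$$

Let $J$ be the least integer with $r_J\ge r$. Since $r_0\le r/2$, we have $J\ge1$ and $r_J\le3r/2$. Put also

$$\eta=\sigma2^{-J-1},\quad \gamma=\tfrac12\delta\varepsilon\eta^2,\quad m=8\ell,\quad \omega_j=\gamma m^{j-J},\quad M=11Lr,\quad N=(3M/\omega_1)^\ell .$$

The *label* of a pair is $\Lambda(x,v)=(\max\{\varepsilon,\|v\|\},\psi(x))\in R^\ell$. Let $\Omega=[\varepsilon,M]\times[-M,M]^k$.

For each level $j=1,\dots,J$ we use the grid $\omega_jZ^\ell$. Let $I_j(c)$ be the closure of the half-open cell of this grid that contains $c$. The grids are nested, so $I_j(c)\subset I_i(c)$ for $j\le i$. On each level, the cells $I_j(c)$ with $c\in\Omega$ have at most $N$ vertices in all.

Every node $a$ of level $j$ holds a *unit* vector $q_j(a)$. Initially all nodes hold the same arbitrary unit vector. We extend $q_j$ by (5) and put

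$$z(c)=\hat x-\sum_{j=1}^Jh_jq_j(c).$$

Then $\|z(c)-\hat x\|\le3r/2$.

*Step 1: Finding a pair that reproduces its label.* For any state of the nodes, at most $\ell^\ell N^3$ evaluations suffice to find $c\in\Omega$ and $(x,v)\in\Gamma$ with

$$\|x+\lambda v-z(c)\|\le\lambda\gamma,\qquad \|\Lambda(x,v)-c\|_\infty\le\gamma . \tag{10}$$

To see this, let $G(c)=\Lambda(X(z(c)),V(z(c)))$. By Lemma 2.2, $G$ maps $\Omega$ continuously into itself, so it has a fixed point by Brouwer's theorem. For $k=0$ this is just the intermediate value theorem.

By Lemma 2.1, $z$ has Lipschitz constant $3r\ell/\omega_1$ with respect to $\|\cdot\|_\infty$. Thus $G(c)-c$ has Lipschitz constant $18\ell Lr/\omega_1+1\le2\ell M/\omega_1$. Choose a subset of $\Omega$ with at most $\ell^\ell N^2$ points that comes within $\omega_1^2/(4\ell M)$ of every point of $\Omega$ in the maximum norm. One of its points satisfies $\|G(c)-c\|_\infty\le\omega_1/2\le\gamma/2$.

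At each point $c$ of this subset, apply Lemma 2.2 to $z(c)$ with $\nu=\lceil\log_2(2M/\gamma)\rceil$, and test (10). Each trial costs $2\nu+4\le N$ evaluations. It gives the first inequality of (10) and a label within $\gamma/2$ of $G(c)$. Hence some trial succeeds. The pair found satisfies $x\in K(r)$ and $\|v\|\le M+\gamma\le12Lr$.

*Step 2: The algorithm.* Repeat the following iteration.

1. Find $c$ and $(x,v)$ satisfying (10). If $\|v\|\le\varepsilon$, stop.
2. Put $u=v/\|v\|$. For each level $i$, let $\rho_i$ be the largest value of $\|u-q_i(b)\|$ over the vertices $b$ of $I_i(c)$. Choose $j$ maximizing $2^{-j}\rho_j$. If $2^{-j}\rho_j\le\eta$, stop.
3. Choose a vertex $a$ of $I_j(c)$ with $\|u-q_j(a)\|=\rho_j$, and put
$$H=\lambda\|v\|+h_1+\dots+h_j,\qquad \alpha=\|v\|/H .$$
If a pair $(y,w)$ is recorded at the node $a$ of level $j$, and (7) and (8) hold with this $\alpha$, stop.
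4. Replace $q_j(a)$ by $u$, and record $(x,v)$ at this node in place of any earlier pair.

We call operation 4 an *update* of level $j$ at $a$, and we call $\rho_j$ its *size*. Every size lies in $(2\eta,2]$.

Stopping in operation 1 gives (a), and stopping in operation 3 gives (c). Suppose that we stop in operation 2. Then $\rho_i\le\sigma/2$ for all $i$. With $R=\lambda\|v\|+r_J-r_0\ge r_J\ge r$, we get from (10)

$$\|x-\hat x+Ru\|\le\lambda\gamma+\sum_ih_i\|u-q_i(c)\|\le\sigma R .$$

This is (b). It remains to bound the number of iterations.

*Step 3: A criterion for twins.* Consider an iteration that reaches operation 3, with data $c,x,v,u,j,a$ and $\rho=\rho_j$. Suppose that the node $a$ of level $j$ has been updated before. Let $c',y,w,u',\rho'$ be the corresponding data of its latest update. Then $\rho=\|u-u'\|$.

For $i>j$, let $\Delta_i$ be the total size of the updates of level $i$ made between these two iterations at nodes $b$ with $\|a-b\|_\infty<\omega_i$. We claim that the algorithm stops if

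$$\rho'\le2\rho\qquad\text{and}\qquad\Delta_i\le4^{j-i}\rho\quad\text{for all }i>j. \tag{11}$$

Let $q_i$ and $q_i'$ be the stored functions at the start of the present and the earlier iteration, respectively. By the choice of the level in operation 2 and by (11), we have for every $i$

$$\begin{aligned}\|u-q_i(b)\|&\le2^{i-j}\rho&&\text{at the vertices $b$ of }I_i(c),\\ \|u'-q_i'(b)\|&\le2\cdot2^{i-j}\rho&&\text{at the vertices $b$ of }I_i(c').\end{aligned} \tag{12}$$

Both $c$ and $c'$ are within $\omega_j\le\gamma$ of $a$, and both $\|v\|$ and $\|w\|$ exceed $\varepsilon$. Since $2\eta<\rho\le2$, it follows from (10) that

$$\max\bigl\{\,\bigl|\|v\|-\|w\|\bigr|,\ \|\psi(x)-\psi(y)\|_\infty\bigr\}\le4\gamma\le\delta\|v\|\rho . \tag{13}$$

Subtracting the two instances of (10), we obtain

$$x-y=-H(u-u')+E, \tag{14}$$

where

$$E=E_0+\sum_{i\le j}h_i\bigl[(u-q_i(c))-(u'-q_i'(c'))\bigr]-\sum_{i>j}h_i\bigl[q_i(c)-q_i'(c')\bigr].$$

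Here $E_0$ consists of $\lambda(\|w\|-\|v\|)u'$ and the two errors in (10), so $\|E_0\|\le6\lambda\gamma$.

To prove (8) we need the component of $E$ along $u$ to be of second order in $\rho$. We therefore estimate $E$ in the norm

$$\|e\|_*=\|e\|+|u^{\mathrm T}e|/\rho .$$

For unit vectors $p,p'$ we have $2u^{\mathrm T}(p-p')=\|u-p'\|^2-\|u-p\|^2$. If both are within $\beta\rho$ of $u$, this gives

$$\|p-p'\|_*\le(1+\beta)\|p-p'\| . \tag{15}$$

Note that $H\ge r_j\ge\lambda\varepsilon$. First, since $2\eta<\rho\le2$,

$$\|E_0\|_*\le\frac3\rho\cdot3\delta\lambda\varepsilon\eta^2\le3\delta H\rho .$$

Next let $i\le j$, so that $h_i\le\delta H$. All unit vectors occurring in (12) are then within $3\rho$ of $u$. By (12), (15) and convexity, the $i$th bracket in $E$ has $*$-norm at most $12\cdot2^{i-j}\rho$. The sum over $i\le j$ thus has $*$-norm at most $24\delta H\rho$.

Finally let $i=j+s$ with $s\ge1$, so that $h_i\le\delta(1+\delta)^{s-1}H$. The point $a$ lies in both $I_i(c)$ and $I_i(c')$. Write

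$$q_i(c)-q_i'(c')=[q_i(c)-q_i(a)]+[q_i(a)-q_i'(a)]+[q_i'(a)-q_i'(c')]. \tag{16}$$

All unit vectors occurring in (12) are now within $3\cdot2^s\rho$ of $u$. So (15) applies to them with $1+\beta\le4\cdot2^s$. The two sets of vertex values in (12) have Euclidean diameters at most $2\cdot2^s\rho$ and $4\cdot2^s\rho$. Also $\ell\omega_j/\omega_i\le8^{-s}$. By Lemma 2.1, the first and third brackets in (16) have $*$-norms at most $8\cdot2^{-s}\rho$ and $16\cdot2^{-s}\rho$.

The middle bracket is a convex combination of differences $q_i(b)-q_i'(b)$ with $\|a-b\|_\infty<\omega_i$. Each such $b$ is a vertex of both $I_i(c)$ and $I_i(c')$, and each difference has length at most $\Delta_i\le4^{-s}\rho$. By (15), the middle bracket has $*$-norm at most $4\cdot2^{-s}\rho$. The sum over $i>j$ in $E$ therefore has $*$-norm at most

$$28\,\delta H\rho\sum_{s\ge1}(1+\delta)^{s-1}2^{-s}=\frac{28\,\delta H\rho}{1-\delta}\le29\,\delta H\rho .$$

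Altogether,

$$\|E\|_*\le56\,\delta H\rho\le0.14\,H\rho .$$

In particular, both $|u^{\mathrm T}E|$ and $|u'^{\mathrm T}E|$ are at most $\rho\|E\|_*\le0.14H\rho^2$. Since $1-u^{\mathrm T}u'=\rho^2/2$, formula (14) yields

$$0.86H\rho\le\|x-y\|\le1.14H\rho,\qquad \min\{u'^{\mathrm T}(x-y),\,u^{\mathrm T}(y-x)\}\ge0.36H\rho^2 .$$

By (13), $\|w\|\ge0.99\|v\|$. The left side of (8) is thus at least $0.35\|v\|H\rho^2$, while its right side is at most $0.33\|v\|H\rho^2$. This proves (8).

Moreover, (14) and $\alpha H=\|v\|$ give

$$v-w+\alpha(x-y)=(\|v\|-\|w\|)u'+\alpha E .$$

The norm of this vector is at most $57\delta\alpha H\rho\le\theta\alpha\|x-y\|$. By (13), the same bound holds for $\|\psi(x)-\psi(y)\|_\infty$. Hence (7) holds, and the claim is proved.

*Step 4: Counting the updates.* Suppose that $T$ iterations are completed without stopping. Let $S_j$ be the total size of their updates of level $j$. By Step 3, (11) fails for each update that is not the first at its node. The size of such an update therefore satisfies

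$$\rho\le\tfrac12\rho'+\sum_{i>j}4^{i-j}\Delta_i .$$

We sum this inequality over level $j$. The first updates at the nodes contribute at most $2N$ to $S_j$. Each update occurs at most once as a predecessor. An update of level $j+s$ enters $\Delta_{j+s}$ for at most $(2m^s)^\ell$ nodes of level $j$, and at most once for each of them. With $A=4(2m)^\ell$ we obtain

$$S_j\le2N+\tfrac12S_j+\sum_{s=1}^{J-j}A^sS_{j+s}.$$

Since $2\sum_{s\ge1}5^{-s}=1/2$, downward induction on $j$ gives $S_j\le8N(5A)^{J-j}$. Every size exceeds $2\eta$, so

$$T\le N(5A)^J/\eta .$$

By Step 1, the algorithm stops after at most $2\ell^\ell N^4(5A)^J/\eta$ evaluations. Put $P=\theta^{-1}\log(2Lr/\varepsilon)$. Then $J=O(P)$ and $\log(5A)=O(\ell\log(2\ell))$, and

$$\log N\le2\ell\log(1/\sigma)+O(\ell\log(2\ell)P),\qquad\log(1/\eta)\le\log(1/\sigma)+O(P),$$

with absolute constants. This proves (9). Only $JN$ nodes have to be stored, and each value $z(c)$ combines at most $J2^\ell$ stored vectors. The bound on the arithmetic follows after enlarging $C_0$. $\square$

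Applying the theorem to the residual $\phi$ on the whole space gives a finite form of the alternative in [22, Theorem 2.2].

**Corollary 2.1.** *Suppose that the map $\phi$ in (1) has Lipschitz constant $L$ on the ball of radius $4r$ about $\hat x$, and that $\|\phi(\hat x)\|\le Lr$. Let $\varepsilon,\theta,\sigma$ be as in Theorem 2.1. With at most $\sigma^{-9}(2Lr/\varepsilon)^{C_0/\theta}$ evaluations of $\phi$, we can find one of the following:*

(a) *a point $x$ with $\|\phi(x)\|\le\varepsilon$;*

(b) *a point $x$ and $\alpha>0$ with $\|x-\hat x\|\ge(1-\sigma)r$ and $\|\phi(x)+\alpha(x-\hat x)\|\le\sigma\|\phi(x)\|$;*

(c) *$\theta$-twins $(x,\phi(x))$ and $(y,\phi(y))$.*

We next show that the order $1/\theta$ of the exponent is necessary. The proof uses standard tools: a resisting oracle for linear equations, as in [17], and a conformal estimate for polynomials, as in [6].

**Proposition 2.1.** *Let $0<\theta\le1/2$ and $0<\tau\le1$. Take $K=R^n$, $k=0$, $\hat x=0$, and*

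$$\sigma=\theta/4,\qquad\varepsilon=1/4,\qquad L=2/\theta,\qquad r=5/(\tau\theta^2).$$

*Every deterministic method that always returns one of the outcomes of Theorem 2.1 needs, for some $n$ and some affine $f$ satisfying (4), at least*

$$T=\Bigl\lfloor\tfrac14\,\tau^{-\pi/(4\theta)}\Bigr\rfloor=\Bigl\lfloor\tfrac14\Bigl(\frac{\theta^3Lr}{40\,\varepsilon}\Bigr)^{\pi/(4\theta)}\Bigr\rfloor$$

*evaluations of $f$.*

**Proof.** Let $\Sigma$ be the closed sector $|\arg w|\le\pi-2\theta$ of the complex plane. Its distance from $-\alpha<0$ is $\alpha\sin2\theta>\alpha\theta$. Let $S$ be the closure of the image of $\Sigma$ under $z=w/(1+w)$. Then $S\subset\Sigma$, and $|z|\le1/\theta$ on $S$.

The function $\Phi=(1-\zeta)/(1+\zeta)$, with $\zeta=(-w)^{\pi/(4\theta)}$, maps the complement of $S$ in the Riemann sphere conformally onto the unit disc. It vanishes at $z=\infty$. Also $\Phi(-\tau)^T\ge1-2T\tau^{\pi/(4\theta)}\ge1/2$. For a polynomial $p$ of degree at most $T$, the maximum principle applied to $p(z+\tau)\Phi(z)^T$ gives

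$$|p(0)|\le2\max_{\tau+S}|p| .$$

By duality in this finite-dimensional space of polynomials, there are finitely many $z_i\in\tau+S$ and scalars $c_i$ such that $\sum_i|c_i|\le2$ and $p(0)=\sum_ic_ip(z_i)$ for all such $p$.

Let $A_0=\operatorname{diag}(z_i)$, regarded as a real normal operator. Let $b$ be the unit vector with entries $(|c_i|/\sum_j|c_j|)^{1/2}$. By the Cauchy–Schwarz inequality, every real polynomial $p$ of degree at most $T$ with $p(0)=1$ satisfies

$$\|p(A_0)b\|\ge1/2 . \tag{17}$$

Consider $f(x)=Ax-U(b,0)$, where $A=U(A_0\oplus I_T)U^{\mathrm T}$ and $U$ is orthogonal. Then (4) holds, and the zero $x^*$ of $f$ satisfies $\|x^*\|\le1/(\tau\theta)$. Since $A$ is normal with spectrum in $\Sigma$,

$$\|(A+\alpha I)d\|>\theta\alpha\|d\|\qquad(d\ne0,\ \alpha>0).$$

So there are no $\theta$-twins. If $(x,v)$ is $\sigma$-exceptional of radius $R$, take $\alpha=\|v\|/R$ and $d=x-x^*$. This gives $\theta\|x-x^*\|\le\sigma R+\|x^*\|$. As $\|x\|\ge3R/4$, we get $R\le4\|x^*\|/\theta<r$. The method must therefore return an $\varepsilon$-solution.

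Suppose that it always uses fewer than $T$ evaluations, and regard its output as one more query. Let $W_t$ be the real span of $b,A_0b,\dots,A_0^{t-1}b$. Let $E_t$ be the span of the first $t$ coordinate vectors of $R^T$. We construct $U$ while the method runs, so that before query $t$ it is an isometry defined on $W_t\oplus E_{t-1}$.

Given the query $x^t$, extend $U$ to $W_t\oplus E_t$ so that its range contains $x^t$. Then extend it to $W_{t+1}\oplus E_t$. This determines $f(x^t)$, and (17) shows that $\|f(x^t)\|\ge1/2$ for $t\le T$. Any orthogonal completion of $U$ gives a problem on which the method fails. $\square$

## 3. Complexity of generalized complementarity problems

We now exclude outcomes (b) and (c) for quasi-$P_*$-maps. Maximizing a quadratic in each coordinate gives

$$\langle d,\,e-\alpha d\rangle_+\le\frac{\|e\|^2}{4\alpha}\qquad(d,e\in R^n,\ \alpha>0). \tag{18}$$

A *box* is a product of closed intervals, which may be unbounded.

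**Lemma 3.1.** *Let $f$ satisfy (3), and suppose that $K$ is a box or $\kappa=0$. If $(x,v),(y,w)\in\Gamma$ and $v^{\mathrm T}(y-x)>0$, then*

$$w^{\mathrm T}(x-y)\le\kappa\,\langle x-y,v-w\rangle_+ .$$

**Proof.** By the definition of the normal cone, $f(x)^{\mathrm T}(y-x)\ge v^{\mathrm T}(y-x)>0$ and $w^{\mathrm T}(x-y)\le f(y)^{\mathrm T}(x-y)$. Hence (3) gives

$$w^{\mathrm T}(x-y)\le\kappa\,\langle x-y,f(x)-f(y)\rangle_+ .$$

This settles the case $\kappa=0$. For a box, the normal cone inequalities hold in each coordinate. Thus $(x_i-y_i)(f_i(x)-f_i(y))\le(x_i-y_i)(v_i-w_i)$ for every $i$. $\square$

The next lemma is a quantitative version of the estimate in the proofs of [22, Theorems 3.1 and 3.2].

**Lemma 3.2.** *Let $f$ satisfy (3) on $K=R^n_+$. Suppose that*

$$\hat x\ge0,\qquad\min_if_i(\hat x)\ge\mu>0,\qquad f(\hat x)^{\mathrm T}\hat x\le\mu B. \tag{19}$$

*If $(x,v)$ is $\sigma$-exceptional of radius $R$, with $\sigma\le1/4$ and $\kappa\sigma^2\|v\|\le\mu$, then $R\le2(2+\kappa)B$.*

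**Proof.** Put $\alpha=\|v\|/R$. By (6), we have $v^{\mathrm T}(\hat x-x)>0$ and $\|v+\alpha(x-\hat x)\|\le\sigma\|v\|$. By (18),

$$\langle x-\hat x,v\rangle_+\le\sigma^2\|v\|R/4 .$$

Since $x\ge0$, we also have $\langle x-\hat x,-f(\hat x)\rangle_+\le f(\hat x)^{\mathrm T}\hat x$. Lemma 3.1 with $(y,w)=(\hat x,f(\hat x))$ now yields

$$\mu\|x\|\le f(\hat x)^{\mathrm T}x\le(1+\kappa)\mu B+\mu R/4 .$$

On the other hand, $\|\hat x\|\le B$, so (6) gives $\|x\|\ge3R/4-B$. The two inequalities prove the assertion. $\square$

Condition (19) holds for some $\mu$ and $B$ exactly when $\hat x$ is strictly feasible. In the following theorem $r$ is chosen independently of $L$. Hence (4) holds for some $L$ whenever $f$ is locally Lipschitz.

**Theorem 3.1.** *Let $f$ be a quasi-$P_*$-map with constant $\kappa$ on $R^n_+$, and let (19) hold. Fix $r>2(2+\kappa)B$, and let $L$ satisfy (4) with $k=0$. Given these data and $0<\varepsilon\le\mu$, the algorithm of Theorem 2.1, with suitable $\theta$ and $\sigma$, finds $x$ and $v$ such that*

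$$x\ge0,\qquad f(x)-v\ge0,\qquad x^{\mathrm T}(f(x)-v)=0,\qquad\|v\|\le\varepsilon .$$

*It uses at most*

$$(2Lr/\varepsilon)^{C_1\sqrt{1+\kappa}} \tag{20}$$

*evaluations, where $C_1$ is an absolute constant.*

**Proof.** Take

$$\theta=\frac1{\sqrt{1+\kappa}},\qquad\sigma=\Bigl(\frac{\mu}{16(1+\kappa)Lr}\Bigr)^{1/2}. \tag{21}$$

Since $\mu\le\|f(\hat x)\|\le Lr$, we have $\varepsilon\le Lr$ and $\sigma\le1/4$. Any returned pair has $\|v\|\le12Lr$, so $\kappa\sigma^2\|v\|\le\mu$. Lemma 3.2 therefore excludes outcome (b).

If $(x,v)$ and $(y,w)$ were $\theta$-twins, then (7), (8), (18) and Lemma 3.1 would give

$$\tfrac14\alpha\|x-y\|^2\le w^{\mathrm T}(x-y)\le\kappa\,\langle x-y,v-w\rangle_+\le\tfrac14\kappa\theta^2\alpha\|x-y\|^2 .$$

This is impossible because $\kappa\theta^2<1$. So the outcome is (a). Finally, $\sigma^{-2}\le16(1+\kappa)Lr/\varepsilon$, and thus (9) is bounded by (20). $\square$

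For GCP, the map $f$ is quasi-$P_*$ *with respect to $g$* if (3) holds on $R^n$ with $g(x)-g(y)$ in place of $x-y$. The map $g$ is *proper with respect to $R^n_+$* if bounded subsets of $R^n_+$ have bounded preimages.

**Corollary 3.1.** *Let $f$ and $g$ be continuous, with $g$ injective and proper with respect to $R^n_+$. Let $f$ be quasi-$P_*$ with respect to $g$ with constant $\kappa$, and suppose that $g(\hat x)\ge0$ and $f(\hat x)>0$. Then $F=f\circ g^{-1}$ is defined on $R^n_+$. Put $\mu=\min_if_i(\hat x)$, and fix $r>2(2+\kappa)f(\hat x)^{\mathrm T}g(\hat x)/\mu$.*

*If $F$ satisfies (4) about the point $g(\hat x)$ and $0<\varepsilon\le\mu$, then we can find $x$ with*

$$g(x)\ge0,\qquad\|\min\{g(x),f(x)\}\|\le\varepsilon .$$

*The number of evaluations of each of $g^{-1}$ and $f$ is bounded by (20).*

**Proof.** The set $g(R^n)\cap R^n_+$ is nonempty. It is open in $R^n_+$ by invariance of domain, and closed by properness. Hence it equals $R^n_+$. The map $F$ satisfies (3) there, and Theorem 3.1 applies at the point $g(\hat x)$. $\square$

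The corollary also covers the quasi-$P_*^M$-maps of [22], which form a subclass. The following example shows the difficulties that were mentioned in the introduction.

**Example 3.1.** On $R^2_+$ put $y=x-(5,5)$ and

$$F(x)=(y_1+3\chi(y_2),\ y_2),$$

where $\chi$ is the projection onto $[-1,1]$. For $d=x-x'$ we have $F(x)-F(x')=(d_1+td_2,d_2)$ with $0\le t\le3$. Therefore

$$d^{\mathrm T}(F(x)-F(x'))\ge(1-t^2/4)d_2^2\ge-\tfrac54\langle d,F(x)-F(x')\rangle_+ .$$

If one of the two points has $y_2\ge4$, then we may take $t\le2$, and the left side is nonnegative. It follows that $f=\beta F$ satisfies (3) with $\kappa=5/4$, for every positive locally Lipschitz function $\beta$ that equals $1$ where $y_2\le4$.

The problem is strictly feasible at $y=(1,1)$, and its only solution is $y=0$. At $y=(-1,1)$ we have $f^{\mathrm T}y=-1$, so there is no Minty solution. The points $y=\pm(-1,1)$ violate quasi-monotonicity. On the half-line $y_1=-3$, $y_2\ge4$, we have $f=(0,\beta y_2)$, and $\beta y_2$ may oscillate as steeply as we wish. Thus $f+\alpha I$ can fail to be injective for any prescribed $\alpha>0$.

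We now use the auxiliary map $\psi$. Let

$$f(x)=F(x,\psi(x)),\qquad\|F(x,\xi)-F(x,\xi')\|\le\|\xi-\xi'\|_\infty\quad(x\in K,\ \xi,\xi'\in\psi(K)). \tag{22}$$

Any other Lipschitz constant in $\xi$ can be absorbed by rescaling $\psi$. The dependence on $\xi$ need not be monotone or small. The algorithm evaluates $f$ and $\psi$, and it has no access to $F$.

**Theorem 3.2.** *Assume (4) and (22). Suppose that $F(\cdot,\xi)$ is quasi-$P_*$ with constant $\kappa$ on $K$ for every $\xi\in\psi(K)$. Suppose also that one of the following holds:*

(i) *$K=R^n_+$, every $F(\cdot,\xi)$ satisfies (19) with the same $\hat x,\mu,B$, and $r>2(2+\kappa)B$, $0<\varepsilon\le\mu$;*

(ii) *$K$ is bounded, $K$ is a box or $\kappa=0$, and $r\ge2\operatorname{diam}K$, $0<\varepsilon\le Lr$.*

*Then an $\varepsilon$-solution can be found with at most*

$$(2Lr/\varepsilon)^{C_2(k+1)\log(k+2)\sqrt{1+\kappa}}$$

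*evaluations, where $C_2$ is an absolute constant.*

**Proof.** Apply Theorem 2.1 with $\theta=1/(8\sqrt{1+\kappa})$. In case (i), take $\sigma$ from (21). Outcome (b) is then excluded by Lemma 3.2, applied to $F(\cdot,\psi(x))$ for the returned point $x$. In case (ii), take $\sigma=1/4$. Outcome (b) would give $\|x-\hat x\|\ge3r/4>\operatorname{diam}K$.

Suppose that $(x,v)$ and $(y,w)$ are $\theta$-twins. Put $\xi=\psi(x)$ and $w'=w+F(y,\xi)-f(y)$. Then $(x,v)$ and $(y,w')$ belong to the set $\Gamma$ of the map $F(\cdot,\xi)$. By (7) and (22), $\|w'-w\|\le\theta\alpha\|x-y\|$. Lemma 3.1, together with (7), (8) and (18), gives

$$(\tfrac14-\theta)\alpha\|x-y\|^2\le w'^{\mathrm T}(x-y)\le\kappa\,\langle x-y,v-w'\rangle_+\le\kappa\theta^2\alpha\|x-y\|^2 .$$

But $1/4-\theta\ge1/8$ and $\kappa\theta^2<1/64$. So the outcome is (a), and the bound follows from (9) as before. $\square$

**Remark 3.1.** Hirsch et al. [8] proved the following for each fixed $n\ge3$. A deterministic method needs $\Omega(\varepsilon^{2-n})$ evaluations to find an $\varepsilon$-fixed point of a map $T:[0,1]^n\to[0,1]^n$ with Lipschitz constant $2$ in the maximum norm.

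Given such a $T$, put $f(x)=x-T(\Pi_{[0,1]^n}(x))$. The NCP for $f$ is strictly feasible at $(2,\dots,2)$. Since $\min\{x,f(x)\}=f(x)$, each $\varepsilon$-solution projects to an $\varepsilon$-fixed point of $T$. This $f$ has the form (22) with $k=n$ and $\kappa=0$. Thus the exponent in Theorem 3.2 must grow at least linearly with $k$.

Moreover, $(x_i-y_i)(f_i(x)-f_i(y))\ge-1/4$ for every $i$. So $f$ is a $P(\tau,\alpha,\beta)$-map in the sense of [22], with $(\tau,\alpha,\beta)=(0,1/2,0)$. Hence the remaining existence result of that paper, its Theorem 3.3, admits no bound like (20) with an exponent independent of $n$.

## 4. Conclusions

For Lipschitz projection equations, the alternative between a solution and an exceptional family has a polynomial, dimension-free form once twins are admitted as a third outcome. The degree of the polynomial is of order $1/\theta$, which is optimal for deterministic methods. The quasi-$P_*$ condition rules out twins. For fixed $\kappa$, strictly feasible NCPs with locally Lipschitz maps of this class can therefore be solved from function values alone, at a cost polynomial in $Lr/\varepsilon$. No such bound holds for $P(\tau,\alpha,\beta)$-maps.

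The bounds are polynomial in $1/\varepsilon$ and not in $\log(1/\varepsilon)$, and the absolute constants in the exponents are large. Proposition 2.1 concerns the general alternative theorem. We have not shown that the order $\sqrt{\kappa}$ in (20) is necessary for quasi-$P_*$-maps.
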